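# Boundary Conditions and Translation Invariance in Kernel Based Methods

Claude

*Autonomous unpublished manuscript*

We address two questions about a column of $n$ pixels: (1) which functions are exactly invariant under translation by a fraction of a pixel, when the boundary condition is arbitrary; and (2) how many more invariants become available if singularities are allowed. For cyclic boundary conditions, Burges (1998) proved that every continuously differentiable invariant is a function of the sum of the pixels, and left other boundary conditions as an open question. We answer that question for every rule that supplies the missing pixel as a function of the column. The rule may be nonlinear, discontinuous, or defined only on a dense set. In all cases the continuously differentiable invariants are functions of a single weighted sum of the pixels, and the rule must be linear wherever an invariant has nonzero gradient. We also give a version for bounded pixel values. On an arbitrary open set of images the answer is different: a nonlinear rule can have $\lceil n/2\rceil$ independent invariants there, and no rule can have more.

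## 1 Overview

One way to build a symmetry into a kernel machine is to require that every function $K(p,\cdot)$ be invariant (Burges, 1998; Haasdonk and Burkhardt, 2007). Burges studied vertical translation of a column of $n$ pixels whose ends are joined. He found that invariance to first order leaves $n-1$ degrees of freedom, whereas invariance under finite shifts leaves only the total ink (his Theorem 1.3). In his Section 1.15 he asked whether this no-go theorem persists for other boundary conditions.

Section 2 formulates the question, and Section 3 shows by an example why nonlinear rules are difficult. Section 4 contains the main results. Section 5 treats linear rules for images with several columns, and Section 6 describes related work. The longer proofs are in the Appendix.

Throughout, $n\ge2$, pixels are numbered from $0$, and $\partial_j=\partial/\partial x_j$. Functions are called *independent* if their gradients are linearly independent at some point.

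## 2 Boundary Rules

Let the pixel values range over $I$, where $I=\mathbf R$ unless we specify $I=[0,1]$. Translation by a fraction $\alpha$ of a pixel is the map

$$(T_\alpha x)_j=(1-\alpha)x_j+\alpha x_{j+1},\qquad j=0,\dots,n-1. \tag{1}$$

It requires a value $x_n$ from outside the image.

**Definition 1.** A *boundary rule* is any function $b:\mathcal D\to I$, where $\mathcal D$ is dense in $I^n$. In Eq. (1) we put $x_n=b(x)$.

**Definition 2.** A function $u:\mathbf R^n\to\mathbf R$ is an *invariant* of the rule if, for some $\epsilon\in(0,1)$,

$$u(T_\alpha x)=u(x)\qquad\text{for all }x\in\mathcal D,\ \alpha\in[0,\epsilon]. \tag{2}$$

Burges takes $b(x)=x_0$ and requires (2) for all $\alpha\in[0,1]$. Differentiating (2) at $\alpha=0$ gives the first order condition

$$\sum_{j=0}^{n-1}(x_{j+1}-x_j)\,\partial_ju(x)=0,\qquad x\in\mathcal D. \tag{3}$$

## 3 A Simple Example: 3 Pixels

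Continue the differences of the pixels as a geometric progression:

$$b(x)=x_2+\frac{(x_2-x_1)^2}{x_1-x_0}.$$

Then $x_{j+1}=ax_j+c$ for $j=0,1,2$, where

$$a=\frac{x_2-x_1}{x_1-x_0},\qquad c=\frac{x_1^2-x_0x_2}{x_1-x_0}.$$

The translated pixels obey the same recurrence. Thus $a$ and $c$ are two independent functions which are exactly invariant wherever they are defined.

Burges's proof counts the integrals of a system of differential equations, and is local. The example shows that no local argument can extend his theorem to nonlinear rules. One might even hope to obtain two smooth invariants by cutting off $a$ and $c$ and changing the rule near the singularities. The next Section shows that this cannot be done.

## 4 The $n$-pixel Case

### 4.1 A No-Go Theorem for Every Rule

**Theorem 1.** *For every boundary rule there is a vector $\ell\in\mathbf R^n$, with $\ell_{n-1}=1$, such that every $C^1$ invariant has the form*

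$$u(x)=F(\ell\cdot x),\qquad F\in C^1(\mathbf R).$$

*Moreover, at every $x\in\mathcal D$ with $\nabla u(x)\neq0$,*

$$b(x)=\sum_{j=0}^{n-1}(\ell_j-\ell_{j-1})x_j,\qquad \ell_{-1}=0. \tag{4}$$

We prove this in the Appendix. In particular, a symmetric $C^1$ kernel which is invariant in each argument has the form $k(\ell\cdot p,\ell\cdot x)$, whatever the rule.

**Corollary 1.** *A rational or real analytic rule has a nonconstant $C^1$ invariant if and only if $b(x)=\sum_jc_jx_j$ with $\sum_jc_j=1$. The $C^1$ invariants are then exactly the functions $F(\ell\cdot x)$ with $F\in C^1$ and $\ell_j=c_0+\dots+c_j$.*

**Proof** If there is a nonconstant invariant, (4) holds on a nonempty open set, and hence identically. Conversely, (4) implies $\ell\cdot T_\alpha x=\ell\cdot x$. ∎

Here an analytic rule is understood to be analytic on all of $\mathbf R^n$. The first row of the following table is Burges's theorem.

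| Rule | $b(x)$ | Invariants are functions of |
|---|---|---|
| cyclic | $x_0$ | $\sum_j x_j$ |
| mean | $\frac1n\sum_jx_j$ | $\sum_j(j+1)x_j$ |
| repeated edge | $x_{n-1}$ | $x_{n-1}$ |
| reflection | $x_{n-2}$ | $x_{n-1}+x_{n-2}$ |
| linear extrapolation | $2x_{n-1}-x_{n-2}$ | $x_{n-1}-x_{n-2}$ |
| fixed background | constant | (constants only) |

**Corollary 2.** *Suppose that $b$ is defined everywhere and does not depend on $x_0$. Then a $C^1$ invariant of $b$ which is also invariant under translation in the opposite direction, with any boundary rule at the other end, is constant.*

**Proof** Otherwise (4) gives $\ell_0=0$, while Theorem 1 for the reversed column gives $\ell_0\neq0$. ∎

The hypothesis $u\in C^1$ cannot be weakened to Lipschitz continuity, even for continuous rules. Put $d=\max(x_{n-1}-x_{n-2},0)$ and $b=x_{n-1}+d/2$. Then $T_\alpha$ increases $x_{n-1}$ by $\alpha d/2$ and decreases $d$ by the same amount. So $x_{n-1}+d$ is invariant, but it is not a function of one linear form.

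### 4.2 Bounded Pixel Values

Restricting attention to a finite range of grey levels does not produce a second invariant.

**Theorem 2.** *Let $I=[0,1]$. For every boundary rule, any two $C^1$ invariants have linearly dependent gradients at every point of $[0,1]^n$.*

This is proved together with Theorem 1.

### 4.3 Invariants with Singularities

Let $V\subset\mathbf R^n$ be open, and let $b$ be a real function on a dense subset $\mathcal D$ of $V$. We call $u\in C^1(V)$ an *invariant in $V$* if (2) holds whenever the segment from $x$ to $T_\alpha x$ lies in $V$.

**Theorem 3.** *For any $V$ and $b$ there are at most $\lceil n/2\rceil$ independent invariants in $V$. For every $n$, this number is attained by a rational rule on a dense open set.*

The upper bound is proved in the Appendix. To attain it we extrapolate by the method of Prony (1795).

Let $n=2m$, and let $V$ be the set where the matrix $(x_{i+j})_{0\le i,j<m}$ is invertible. On $V$ there are unique rational functions $a_0,\dots,a_{m-1}$ with

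$$x_{j+m}=\sum_{i<m}a_ix_{j+i},\qquad j=0,\dots,m-1. \tag{5}$$

Define $x_n$ by the same equation with $j=m$. Then $T_\alpha x$ satisfies (5) with the same coefficients, so the $a_i$ are invariants in $V$. They are independent because the map $x\mapsto(x_0,\dots,x_{m-1},a)$ has a polynomial left inverse.

For $n=2m+1$, apply this construction to the $2m$ differences $x_{j+1}-x_j$. The resulting equations say that $c=x_{j+m}-\sum_ia_ix_{j+i}$ has the same value for $j=0,\dots,m+1$. Hence $c$ is a further invariant. The map $x\mapsto(x_0,\dots,x_{m-1},a,c)$ again has a polynomial left inverse, so we have $m+1$ independent invariants.

## 5 Linear Rules and Several Columns

If the columns of an image are joined end to end, as in Burges (1998), only one value is missing and Theorem 1 applies. One may instead supply a missing value for each column. When these values are linear functions of the image, $T_\alpha=1+\alpha A$ for some matrix $A$, and the invariants can be found by elementary means.

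**Proposition 1.** *Let $A$ be a real square matrix whose Jordan blocks for the eigenvalue zero have sizes $k_1\ge\dots\ge k_r$. If $r=0$, every continuous invariant of the maps $1+\alpha A$ is constant. Otherwise the largest number of independent $C^1$ invariants is $1+k_2+\dots+k_r$, and it is attained by polynomials. If at most one $k_i$ exceeds $1$, every continuous invariant is a function of the linear invariants.*

**Proof** Let $\mu(w)$ be the minimal polynomial of $A$, of degree $d$. Consider the group of invertible $h\in\mathbf R[w]/(w\mu)$ with $h(0)=1$. The products of $d$ factors $1+\alpha w$, with distinct small $\alpha>0$, form an open subset. An invariant $u$ is therefore preserved by $h(A)$ for all $h$ in the identity component.

By the Chinese remainder theorem, for each $t>0$ some such $h(A)$ is the identity on the generalized kernel of $A$ and multiplication by $t$ on its invariant complement. Letting $t\to0$ shows that $u$ depends only on the component in the generalized kernel.

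Write that component as $(f_1,\dots,f_r)$, with $f_i\in\mathbf R[w]/(w^{k_i})$. The identity component acts by multiplying all the $f_i$ by an arbitrary power series with constant term $1$. On the dense set where $f_1(0)\ne0$, we may therefore replace the argument of $u$ by

$$\big(f_1(0),\ f_1(0)f_2/f_1,\ \dots,\ f_1(0)f_r/f_1\big).$$

These $1+k_2+\dots+k_r$ coefficients are independent and invariant. They become polynomials on multiplication by a power of $f_1(0)$. If $k_i=1$ for all $i\geq2$, they are the linear forms $f_i(0)$. ∎

For example, if two columns are each extrapolated linearly, the determinant of the last two rows is invariant. So the reduction to linear forms in Theorem 1 can fail as soon as two values are missing.

## 6 Comparison with Other Work

The closest result is Theorem 1.3 of Burges (1998), and we know of no earlier extension of it to other boundary conditions. Later work on pixel translations has mainly concerned convolutional networks. Azulay and Weiss (2018) examine the effect of subsampling, Kayhan and van Gemert (2020) the effect of the boundary, and McGreivy and Hakim (2022) the difference between whole and fractional shifts. Theorem 1 applies to every $C^1$ function, regardless of how it is computed. Michaeli et al. (2023) do obtain exact invariance under fractional shifts, but for circular shifts of band-limited signals, which differ from (1).

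The map (1) is also a step of Euler's method for a differential equation. It is classical that such steps preserve linear first integrals, and Tapley (2021) studies further quantities preserved by Runge–Kutta methods. For equations of the present form, Theorem 1 is a converse to the classical fact.

The coordinates (5) are classical; see Batenkov and Yomdin (2013) for their geometry. Orbits of abelian matrix groups, as used in Proposition 1, are studied by Abels and Manoussos (2011), among others. The last step in the proof of Theorem 1 is modelled on the usual proof that the rulings of a complete flat surface are complete (see Hartman and Nirenberg, 1959).

## 7 Discussion

No boundary rule, whether designed or learned, allows a $C^1$ translation invariant kernel on a column to use more than one feature of the data. The rule determines only which feature this is. If singular features are acceptable, up to $\lceil n/2\rceil$ can be kept, and Prony's rule keeps that many.

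We have considered only the transformation (1). Higher order interpolation, and nonlinear rules which supply a whole row of missing values, are not covered.

## 8 Appendix

We use Brouwer's fixed point theorem, Baire's theorem, and the following two classical facts. A nonempty open subset of $\mathbf R^n$ has no continuous injection into a manifold of dimension $n-1$ (invariance of domain). The critical values of a $C^1$ function of one variable have measure zero (Sard).

The plan is to continue an image to an infinite sequence, using the gradient of $u$ as a recurrence. We show that translations act on these sequences and can be undone. This lets us join the image, by a segment inside its level set, to one of $n$ fixed lines, which forces the level sets to be flat.

### 8.1 Continuing an Image

Let $I$ be $\mathbf R$ or $[0,1]$, and let $C$ be the interior of $I^n$. Fix a rule and a $C^1$ invariant $u$. Put

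$$R=\{x\in C:\nabla u(x)\ne0\},\qquad \Omega=\{x\in C:\partial_{n-1}u(x)\neq0\},\qquad e=(0,\dots,0,1).$$

The parameter $\alpha$ ranges over $[0,\epsilon]$, and "almost all $\alpha$" means all but finitely many.

**Lemma 1.** *$\Omega$ is dense in $R$.*

**Proof** Otherwise $\partial_{n-1}u$ vanishes on an open cube in $R$. There $u$ does not depend on $x_{n-1}$, and by (3) and continuity, $\sum_{j\le n-2}(x_{j+1}-x_j)\partial_ju=0$. The left side is affine in $x_{n-1}$ with coefficient $\partial_{n-2}u$, which must therefore vanish. Repeating the argument gives $\nabla u=0$, a contradiction. ∎

Give the space of real sequences $\xi=(\xi_0,\xi_1,\dots)$ the metrizable topology of termwise convergence, and put $\pi\xi=(\xi_0,\dots,\xi_{n-1})$. Polynomials in $z$ act on sequences by $(z\xi)_j=\xi_{j+1}$. A sequence annihilated by a nonzero polynomial of degree $d$ is determined by its first $d$ terms. Write

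$$w=z-1,\qquad g_\alpha=1+\alpha w,\qquad P_x=\sum_{j<n}\partial_ju(x)z^j,\qquad P_\xi=P_{\pi\xi}.$$

For $\alpha>0$ the root of $g_\alpha$ is $\zeta_\alpha=1-1/\alpha$.

For $x\in\Omega$ the polynomial $wP_x$ has degree $n$. Let $\xi(x)$ be the unique sequence with $\pi\xi(x)=x$ and $wP_x\xi(x)=0$. It depends continuously on $x$, and (3) says that $\xi(x)_n=b(x)$ on $\mathcal D\cap\Omega$.

Let $X$ be the closure of $\{\xi(x):x\in\Omega\}$ in $\pi^{-1}(C)$. By continuity, every $\xi\in X$ satisfies $\xi_n\in I$ and

$$wP_\xi\,\xi=0,\qquad u(\pi g_\alpha\xi)=u(\pi\xi). \tag{6}$$

Also $\pi g_\alpha\xi\in C$, since $\epsilon<1$. By (6), at most one element of $X$ lies over a given $y\in R$. When it exists we denote it by $\xi(y)$.

**Lemma 2.** *Let $\xi\in X$, and write $P_\alpha=P_{g_\alpha\xi}$.*

*(a) For all $\alpha$, we have $g_\alpha\xi\in X$ and $wP_\alpha\xi=0$.*

*(b) If $P_\alpha\neq0$ for some $\alpha$, then $P_0\neq0$, and $P_\alpha(\zeta_\alpha)\neq0$ for almost all $\alpha$.*

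*(c) If $\pi g_\alpha\xi\in\Omega$ for some $\alpha$, then this holds for almost all $\alpha$.*

**Proof** *Step 1: the polynomials $g_\alpha P_\alpha-P_0$ span a space of dimension at most one.* This condition is closed, so we may take $\xi=\xi(x)$ with $x\in\Omega$. The functions

$$U_\alpha(\eta)=u(\pi g_\alpha\eta)-u(\pi\eta)$$

are $C^1$ functions of $(\eta_0,\dots,\eta_n)\in\mathbf R^{n+1}$. They vanish on the graph of the continuous function $p\mapsto\xi(p)_n$, $p\in\Omega$. The gradient of $U_\alpha$ at $\xi$ is the coefficient vector of $g_\alpha P_\alpha-P_0$. If two of these gradients were linearly independent, an open piece of the graph would lie in a manifold of dimension $n-1$, which is impossible.

*Step 2: proof of (b) and (c).* Suppose some $P_\alpha$ is nonzero. If $P_0=0$, then for an interval of values of $\alpha$ the polynomials $g_\alpha P_\alpha$ are nonzero multiples of one polynomial. That polynomial would have infinitely many roots $\zeta_\alpha$. Hence $P_0\neq0$.

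For small $\alpha$ we have $\deg P_\alpha\ge\deg P_0$. Step 1 therefore gives a polynomial $N$ and scalars $\lambda_\alpha$ such that, for all $\alpha$,

$$g_\alpha P_\alpha=P_0+\lambda_\alpha N,\qquad \deg P_0<\deg N\le n. \tag{7}$$

If $P_\alpha(\zeta_\alpha)=0$, then $\zeta_\alpha$ is a multiple root of $P_0+\lambda_\alpha N$, and so a root of the nonzero polynomial $P_0'N-P_0N'$. This proves (b).

By (7), $\deg P_\alpha\le\deg N-1$ for all $\alpha$. Equality holds whenever $\alpha>0$ and $P_0(\zeta_\alpha)\neq0$, since then $\lambda_\alpha\ne0$. As $\pi g_\alpha\xi\in\Omega$ means $\deg P_\alpha=n-1$, this proves (c).

*Step 3: proof of (a).* By continuity we may again take $\xi=\xi(x)$ with $x\in\Omega$, so that $\deg P_0=n-1$ and $\deg N=n$. Represent elements of $\mathbf R[z]/(N)$ by polynomials $Q$ of degree less than $n$, and put $L(Q)=(wQ\xi)_0$.

Differentiating the second equation of (6) gives $L(P_\alpha)=0$. By (7), $P_\alpha=\sum_{k\ge0}(-\alpha w)^kP_0$ in $\mathbf R[z]/(N)$ for small $\alpha$. Hence $L$ vanishes on the ideal generated by $P_0$. This is also the ideal generated by $D=\gcd(P_0,N)$, so the first $n-\deg D$ terms of $wD\xi$ vanish. That sequence is annihilated by $P_0/D$, which has degree $n-1-\deg D$. Therefore

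$$wD\xi=0. \tag{8}$$

By (7), $D$ divides $P_\alpha$ for almost all $\alpha$, and for these $wP_\alpha\xi=0$. Together with (c), this shows that for almost all $\alpha$ we have $\pi g_\alpha\xi\in\Omega$ and $g_\alpha\xi=\xi(\pi g_\alpha\xi)$. Continuity in $\alpha$ gives (a). ∎

### 8.2 Continuity of the Continuation

Since nothing is assumed about $b$, the map $\xi(\cdot)$ might be unbounded near the edge of $\Omega$. We distinguish two kinds of point $y\in R$.

- The point $y$ is *wild* if there are $x_k\to y$ in $\Omega$ such that, for some index $j$, the numbers $\xi(x_k)_j$ are unbounded.
- The point $y$ is *tame* if it has a neighbourhood in $R$ on which $\xi(\cdot)$ is defined and continuous.

Tame points form an open set which contains $\Omega$, and they are not wild. If $y$ is not wild, then compactness and uniqueness show that $\xi(y)$ exists, and that $\xi(x)\to\xi(y)$ as $x\to y$ within $\Omega$.

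**Lemma 3.** *If $y$ is wild, then $u$ is constant on a half-line $\{y+\sigma te:t\ge0\}$, where $\sigma=\pm1$. If in addition $y\in\pi X$, then no other point of this half-line lies in $R\cap\pi X$.*

**Proof** Write $\xi^k=\xi(x_k)$, and let $J\ge n$ be the least index for which $\xi^k_J$ is unbounded. Pass to a subsequence with $\xi^k_J\to\sigma\infty$, and put $r=J-n+1$. Let $G_k$ generate the ideal of polynomials annihilating $w\xi^k$, scaled so that its coefficient vector has norm one.

Fix $t>0$. Choose $\alpha_k\to0$ such that $\alpha_k^r|\xi_J^k|\to t$ and $g_{\alpha_k}$ is coprime to $G_k$. By Lemma 2(a), $\eta^k=g_{\alpha_k}^r\xi^k$ lies in $X$. Expanding the power shows that

$$\pi\eta^k\to y':=y+\sigma te.$$

By (6), $u(y')=u(y)$. This proves the first assertion, and shows that $\deg P_y\le n-2$.

Now suppose that $y$ and $y'$ both lie in $R\cap\pi X$. Along a subsequence, $G_k$ has constant degree $d$ and converges to some $G\ne0$. Write $P_{\xi^k}=G_kA_k$, with $\deg A_k\le n-1-d$. The $A_k$ are bounded, because products of unit norm polynomials of bounded degree have norm bounded below. Hence $P_y=GA$, with $A\neq0$ and $\deg A\le n-1-d$.

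The first $n-1-d$ terms of $wG_k\xi^k$ vanish and involve only $\pi\xi^k$. In the limit, the first $n-1-d$ terms of $wG\xi(y)$ vanish. This sequence is annihilated by $A$, so $wG\xi(y)=0$.

By coprimality, $G_k$ also generates the annihilator of $w\eta^k$. The same argument therefore gives $wG\xi(y')=0$. But $\deg(wG)\le1+\deg P_y\le n-1$, and the two sequences share their first $n-1$ terms. They are thus equal, contradicting $y'\neq y$. ∎

**Lemma 4.** *If $\xi\in X$ and $\pi g_\alpha\xi$ is tame for some $\alpha$, then $y=\pi\xi$ is tame.*

**Proof** By Lemma 2(b), $y\in R$, and after changing $\alpha$ slightly we may assume that $\alpha>0$ and $P_{g_\alpha\xi}(\zeta_\alpha)\neq0$. Let $B$ be a small closed ball centred at $\pi g_\alpha\xi$, consisting of tame points $p$ with $P_p(\zeta_\alpha)\neq0$. Put

$$Y=\{\eta\in X:\pi g_\alpha\eta\in B\}.$$

We claim that $Y$ is compact. Division gives $wP_p=g_\alpha Q_p+c_p$, where the scalar $c_p$ is nonzero for $p\in B$. If $\eta\in Y$ and $p=\pi g_\alpha\eta$, then Lemma 2(a) gives $g_\alpha\eta=\xi(p)$ and $wP_p\eta=0$. Thus

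$$\eta=-Q_p\,\xi(p)/c_p.$$

The right side is continuous in $p$ and equals $\xi$ at the centre of $B$. For small $B$ it ranges over a compact subset of $\pi^{-1}(C)$, in which $Y$ is closed. This proves the claim.

The compact set $Y_0=\{\eta\in Y:\pi g_\alpha\eta\in\partial B\}$ does not contain $\xi$, so $y\notin\pi Y_0$ by uniqueness. Choose an open coordinate cube $V\subset R$ about $y$, disjoint from $\pi Y_0$. The set $E=V\cap\pi Y$ is closed in $V$.

*Every point $p\in E$ which is not wild is interior to $E$.* Indeed, $\pi g_\alpha\xi(p)$ is interior to $B$, so $\xi(x)\in Y$ for all $x\in\Omega$ near $p$. By Lemma 1 these points are dense near $p$, and $E$ is closed in $V$.

Since $\xi$ is a limit of sequences $\xi(x)$ with $x\in\Omega$, it follows that $y$ is a limit of interior points of $E$.

Write $V=V'\times V''$, where $V''$ is the range of the last coordinate, and consider the fibres $\{x'\}\times V''$. If a fibre contains a wild point, then by Lemma 3, $\partial_{n-1}u$ vanishes on $\{x'\}\times S$ for some open interval $S\subset V''$ with rational endpoints. For each $S$, the set of $x'$ with this vanishing property is closed, and by Lemma 1 it has no interior. By Baire's theorem, the fibres without wild points are dense.

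If such a fibre meets $E$, it lies in $E$, because the intersection is open and closed in the fibre. Hence there are fibres in $E$ arbitrarily near $y$. The fibre through $y$ therefore lies in $E\subset R\cap\pi X$, and Lemma 3 shows that $y$ is not wild.

So $y$ is interior to $E$. On $E$ the map $\xi(\cdot)$ has closed graph and takes values in the compact set $Y$, so it is continuous. ∎

### 8.3 Undoing Translations

Let $\theta_k$ be the sequence $j\mapsto\binom jk$. Then $w\theta_0=0$, and $w\theta_k=\theta_{k-1}$ for $k\geq1$.

**Lemma 5.** *For each $x\in\Omega$ there is a point $q=a\,\pi\theta_k$, with $a\in\mathbf R$ and $0\le k<n$, such that $u$ is constant on the segment from $q$ to $x$.*

**Proof** Let $\xi=\xi(x)$ and $\mathcal A=\mathbf R[z]/(wP_x)$, so that $h\xi$ is defined for $h\in\mathcal A$. Let $\mathcal G$ be the group of invertible $h\in\mathcal A$ with $h(1)=1$. Let $\mathcal H$ be the connected component of $1$ in the open subset $\{h\in\mathcal G:\pi h\xi\in C\}$ of $\mathcal G$. Decrease $\epsilon$ so that every $g_\alpha$ lies in $\mathcal G$; this does not change $X$.

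For $0<\delta\le\epsilon$, let $O_\delta$ consist of the products of $n-1$ factors $g_\alpha$ with distinct $\alpha\in(0,\delta)$. These are exactly the polynomials of degree $n-1$ which equal $1$ at $z=1$ and whose roots are real, simple and less than $\zeta_\delta$. Thus $O_\delta$ is open in $\mathcal G$. Put

$$W_0=\{h\in\mathcal H:h\xi\in X,\ \pi h\xi\in\Omega\},$$

and let $W$ be the closure of $W_0$ in $\mathcal H$. Then $1\in W$, and $h\xi\in X$ for all $h\in W$. By Lemma 2(a), (c) and continuity, $g_\alpha W\subset W$.

*Step 1: $W=\mathcal H$, and $u(\pi h\xi)$ is constant on $\mathcal H$.* Fix $h\in W$. The nonempty open set $O_\epsilon h$ lies in $W$, and so meets $W_0$. Applying Lemma 4 a total of $n-1$ times shows that $\pi h\xi$ is tame. Let $B$ be a closed ball about this point on which $\xi(\cdot)$ is continuous.

Let $h'\in W_0$ be near $h$, and put $p=\pi h'\xi$. For all sufficiently small $\alpha$, uniformly in such $h'$, the map $y\mapsto p-\alpha\,\pi w\xi(y)$ sends $B$ into itself. A fixed point gives $\eta\in X$ with $\pi g_\alpha\eta=p$. By Lemma 2(a) and uniqueness,

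$$g_\alpha\eta=h'\xi,\qquad wP_p\eta=0.$$

The sequence $g_\alpha^{-1}h'\xi$ satisfies the same two equations, since $wP_ph'\xi=0$. For almost all $\alpha$ the polynomials $g_\alpha$ and $wP_p$ are coprime, and then $g_\alpha^{-1}h'\xi=\eta\in X$. By Lemma 2(a), (c), we have $g_\beta g_\alpha^{-1}h'\in W_0$ for almost all $\beta$. Letting $\beta\to0$ gives $g_\alpha^{-1}h'\in W$.

By continuity, $g_\alpha^{\pm1}h'\in W$ for all $h'\in W$ near $h$ and all small $\alpha$. For small $\delta$, the neighbourhood $O_\delta O_\delta^{-1}h$ of $h$ therefore lies in $W$, since each of its points is reached in $2(n-1)$ such steps. By (6), none of these steps changes the value of $u$. Thus $W$ is open and closed in $\mathcal H$, and $u(\pi h\xi)$ is locally constant on it. This completes Step 1.

*Step 2: construction of $q$.* Write $wP_x=w^sQ$, with $Q(1)\neq0$ and $1\le s\le n$. Then

$$\mathcal A=\mathbf R[w]/(w^s)\times\mathbf R[z]/(Q),$$

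and $\xi=\xi'+\xi''$ with $w^s\xi'=0$ and $Q\xi''=0$. The sequence $\xi'$ is a combination of $\theta_0,\dots,\theta_{s-1}$. Taking its top term gives $\xi'=a\rho(w)\theta_k$, where $k<s$ and $\rho$ is a polynomial with $\rho(0)=1$. If $\xi'=0$, take $a=k=0$ and $\rho=1$. Put $q=a\,\pi\theta_k$.

We check that $q\in I^n$ when $I=[0,1]$. The sequences $g_\epsilon^i\xi$, $i\ge0$, lie in $X$, so their first $n$ terms are bounded. They are therefore bounded in the finite dimensional space annihilated by $wP_x$. If $k\ge1$, the coefficient of $\theta_{k-1}$ in $g_\epsilon^i\xi'$ would grow like $i\epsilon a$. So $k=0$ and $\xi'=a\theta_0$. Since $w$ is invertible modulo $Q$,

$$\frac1m\sum_{i<m}g_\epsilon^i\xi=a\theta_0+\frac1m(\epsilon w)^{-1}(g_\epsilon^m\xi''-\xi'')\ \longrightarrow\ a\theta_0 .$$

Thus $q$ is a limit of averages of points of $C$, as required.

For either choice of $I$, and for $0<t\le1$, let $h_t=(t+(1-t)\rho^{-1},\,t)\in\mathcal G$. Then $h_1=1$ and

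$$\pi h_t\xi=tx+(1-t)q\in C.$$

Hence $h_t\in\mathcal H$, and Step 1 and continuity prove the Lemma. ∎

### 8.4 The Level Sets Are Flat

Near a point of $\Omega$, the level sets $u=c$ are graphs $x_{n-1}=\phi(x',c)$. Here $x'=(x_0,\dots,x_{n-2})$ ranges over a ball, $c$ ranges over an interval, and $\phi$ is $C^1$.

**Lemma 6.** *For each $c$, the functions $\phi(\cdot,c)$ and $\partial_c\phi(\cdot,c)=1/\partial_{n-1}u$ are affine in $x'$.*

**Proof** By Sard's theorem, a dense set of numbers $c$ are regular values of all the functions $a\mapsto u(a\,\pi\theta_k)$, $k<n$. Fix such a $c$. There are only countably many points $q=a\,\pi\theta_k$ with $u(q)=c$, and $\nabla u(q)\neq0$ at each.

If $x\in\Omega$ and $u(x)=c$, then Lemma 5 gives $\nabla u(q)\cdot(x-q)=0$ for one of these points. So the graph of $\phi(\cdot,c)$ is covered by countably many hyperplanes.

Restrict $\phi(\cdot,c)$ to a segment, one endpoint of which avoids the projections of those hyperplanes that are parallel to $e$. We obtain a $C^1$ function $\psi$ of one variable whose graph is covered by countably many lines. The intersection of the graph with each line has countably many isolated points, and at its other points $\psi'$ is the slope of the line. Thus the continuous function $\psi'$ takes countably many values, and is constant.

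Such segments are dense among all segments, so $\phi(\cdot,c)$ is affine. By continuity this holds for every $c$. Finally, $\partial_c\phi(\cdot,c)$ is a limit of affine difference quotients. ∎

### 8.5 Proofs of the Theorems

**Proof of Theorem 2.** The argument applies to both choices of $I$. Suppose that invariants $u_1,u_2$ have linearly independent gradients somewhere in $I^n$. By continuity and Lemma 1, this also happens at some $x\in C$ with $\partial_{n-1}u_1(x)\ne0$.

The invariant $u_1+(u_2-u_2(x))^2$ has the same gradient at $x$ as $u_1$. By Lemma 6, both functions are constant near $x$ on the hyperplane through $x$ perpendicular to that gradient. Then $u_2$ is constant there too, so $\nabla u_2(x)$ is a multiple of $\nabla u_1(x)$. This is a contradiction. ∎

**Proof of Theorem 1.** Let $u$ be nonconstant, so that $\Omega\ne\emptyset$ by Lemma 1. Take $x\in\Omega$, let $H$ be the hyperplane through $x$ perpendicular to $\nabla u(x)$, and put

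$$Z=\{p\in H\cap\Omega:\ u(p)=u(x),\ \nabla u(p)\perp H\}.$$

By Lemma 6, $Z$ is open in $H$ and $1/\partial_{n-1}u$ is locally affine on $Z$. On the component $Z_0$ containing $x$, this function is therefore the restriction of one affine function. It stays bounded as we approach any point of the closure of $Z_0$. Such a point consequently lies in $\Omega$, hence in $Z$, and hence in $Z_0$. Thus $Z_0=H$, and $u$ is constant on all of $H$.

Two such hyperplanes carrying different values of $u$ are disjoint, and so parallel. Two carrying the same value are both parallel to a third with a different value. Hence $\nabla u$ is a multiple of a fixed vector $\ell$ on $\Omega$, and we may normalize $\ell_{n-1}=1$. By Lemma 1 the same holds everywhere. So $u(x)=F(\ell\cdot x)$, with $F(t)=u(te)$.

Two nonconstant invariants with different vectors $\ell$ would be independent, which the preceding proof excludes. Finally, where $\nabla u\neq0$, Eq. (3) reads $\sum_j\ell_j(x_{j+1}-x_j)=0$, which is (4). ∎

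**Proof of the upper bound in Theorem 3.** Let $u_1,\dots,u_k$ be independent invariants in $V$. The proof of Lemma 1 is local. After adding multiples of $u_1$ to the others, we can therefore find a small ball $V_0\subset V$ on which the gradients are linearly independent and every $\partial_{n-1}u_i$ is nonzero. By (3), $b$ extends continuously to $V_0$. Shrink $V_0$ and $\epsilon$ so that all the segments starting in $V_0$ stay in $V$.

Fix $x\in V_0$. Let $P^i$ and $\xi^i$ be the polynomial $P_x$ and the sequence $\xi(x)$ belonging to $u_i$. Step 1 of Lemma 2 applies to the functions $U_\alpha$ of all the $u_i$ together, since they vanish on the same graph. Thus (7) holds with one polynomial $N$, of degree $n$, for all $i$.

The derivation of (8) is also local, and gives $wN\xi^i=0$. The sequences $\xi^i$ share their first $n+1$ terms $(x,b(x))$, so they all equal one sequence $\xi$.

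The generator of the annihilator of $w\xi$ divides the $k$ linearly independent polynomials $P^i$, each of degree less than $n$. Its degree is therefore at most $d=n-k$. Multiplying it by a power of $z$, we see that the $n-1$ differences $x_{j+1}-x_j$ are the first terms of a solution of a monic recurrence of order $d$.

Such vectors lie in the image of a polynomial map on $\mathbf R^{2d}$, whose arguments are the coefficients and the initial values. As $x$ ranges over $V_0$, the differences fill an open subset of $\mathbf R^{n-1}$. Hence $2(n-k)\ge n-1$, that is, $k\le\lceil n/2\rceil$. ∎

## References

H. Abels and A. Manoussos. Linear semigroups with coarsely dense orbits. arXiv:1108.2221, 2011.

A. Azulay and Y. Weiss. Why do deep convolutional networks generalize so poorly to small image transformations? arXiv:1805.12177, 2018.

D. Batenkov and Y. Yomdin. Geometry and singularities of the Prony mapping. arXiv:1301.1336, 2013.

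C. J. C. Burges. Geometry and invariance in kernel based methods. In B. Schölkopf, C. Burges, and A. Smola, editors, *Advances in Kernel Methods: Support Vector Learning*. MIT Press, 1998.

B. Haasdonk and H. Burkhardt. Invariant kernel functions for pattern analysis and machine learning. *Machine Learning*, 68, 2007.

P. Hartman and L. Nirenberg. On spherical image maps whose Jacobians do not change sign. *American Journal of Mathematics*, 81, 1959.

O. S. Kayhan and J. C. van Gemert. On translation invariance in CNNs: Convolutional layers can exploit absolute spatial location. In *Proceedings of CVPR*, pages 14274–14285, 2020.

N. McGreivy and A. Hakim. Convolutional layers are equivariant to discrete shifts but not continuous translations. arXiv:2206.04979, 2022.

H. Michaeli, T. Michaeli, and D. Soudry. Alias-free convnets: Fractional shift invariance via polynomial activations. arXiv:2303.08085, 2023.

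G. R. de Prony. Essai expérimental et analytique. *Journal de l'École Polytechnique*, 1, 1795.

B. K. Tapley. On the preservation of second integrals by Runge–Kutta methods. arXiv:2105.10929, 2021.
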